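# When Can Confidence Replace Negative Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

For which models is a confidence score on each positive example a substitute for negative data? The standard guarantee for positive-confidence (Pconf) classification requires the confidence to be bounded away from zero. We drop this overlap assumption and give a necessary and sufficient condition. A model is learnable from Pconf data if and only if it is learnable with negative data and its *blind-spot number* $\beta_n$, a combinatorial quantity introduced here, is $o(n)$. For every model of finite VC dimension, $\beta_n/n$ is the minimax rate, up to an additive $O(1/n)$. We prove a corresponding criterion for noisy confidence. We then determine how the quality of confidence affects linear classification in dimension $d$. If the log-odds are within $B$ of an affine function, polynomially many examples suffice exactly when $B=O(\log d/\sqrt d)$, and constant $B$ requires $\exp(d^{1/3+o(1)})$. For two spherical Gaussian classes, $d+1$ exact confidence values identify the Bayes classifier. With a fixed amount of additive noise and $e^{\tau\sqrt d}$ examples, the minimax excess risk instead converges to $\Phi(-2\sqrt2\,\tau)$.

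## 1 Introduction

In many applications only one class can be recorded. A company, for instance, has data on its own customers and none on those of its competitors. Ishida, Niu and Sugiyama [1] showed that a classifier can still be trained if each positive example $x$ comes with its confidence $r(x)=p(y=+1\mid x)$. They count each example once as positive and, with weight $(1-r(x))/r(x)$, once as negative. Up to a constant factor, this gives an unbiased estimator of the risk.

Their error bound assumes that the confidence is exact and that $r\ge C_r>0$ almost surely. The second assumption says that no input is clearly negative, and it fails in three of their four Gaussian experiments. Without it, much of the negative class may lie where positive examples almost never fall. On the other hand, confidence carries information that reweighting does not use: through the model, its values on the sample constrain its values elsewhere.

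We determine when this information is enough. Our results are as follows.

- **A characterization.** One combinatorial quantity decides whether a model that is learnable with negative data remains learnable without them (Theorem 2). It gives the minimax rate for every VC model (Corollary 3). A variant decides learnability from noisy confidence (Theorem 4).
- **A threshold for misspecification.** Linear classifiers are learnable from polynomially many Pconf examples exactly when the log-odds are linear to accuracy $O(\log d/\sqrt d)$ (Theorem 5).
- **The exact cost of noise.** For Gaussian classes, additive noise in the confidence raises the sample complexity from at most $d+1$ to $\exp(\Theta(\sqrt d))$. We compute the limiting minimax risk (Theorem 6).

**Related works.** Later work on Pconf classification corrects skewed confidence [2], places the weighted estimator in a general framework [3], and applies it to multicalibration [4]. To our knowledge, no characterization of Pconf learnability was known.

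For deterministic labels and no confidence, learning from positive examples is classical [5, 6]. Improper learning is governed by the one-centered star number [7], a variant of the star number of [10]. Proper learning was characterized recently in [8], which also surveys the history, and [9] treats smooth distributions. A real-valued star number appears in the theory of contextual bandits [11]. The blind-spot number builds on these notions. Its new feature comes from the fact that $r$ is both the observed value and the sampling intensity, so the size of a star must be balanced against the chance of observing its exceptional points.

Several of our tools are borrowed. The leave-one-out argument for certified predictions follows [12, 13], and rejection sampling is a known correction for selection bias [14]. Nearly orthogonal vectors give lower bounds for misspecified linear bandits [15, 16]. We use Alon's rank argument [17] and DeVore's construction of such vectors [18]. The scale $d^{1/4}$ for detecting a Gaussian shift in an unknown direction is classical [19].

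**Organization.** Section 2 fixes the setting. Section 3 gives the learner and the characterization. Section 4 treats linear models and neural networks. Proofs are in Appendix A.

## 2 Problem formulation

A distribution on $\mathcal X\times\{\pm1\}$ is specified by its marginal $\mu$ and its posterior $r:\mathcal X\to[0,1]$. We assume $\pi=\int r\,d\mu>0$, and write $\mu_+=r\mu/\pi$ for the law of a positive example. The Bayes classifier $h_r$ equals $+1$ exactly where $r>1/2$. Let $R(h)$ be the misclassification probability and $R^*=R(h_r)$. The excess risk is
$$R(h)-R^*=\int|2r-1|\,\mathbf 1[h\ne h_r]\,d\mu .$$

A *model* $\mathcal F$ is any set of posteriors. A Pconf sample consists of $n$ independent pairs
$$x_j\sim\mu_+,\qquad z_j=r(x_j)+\sigma\xi_j,$$
where the $\xi_j$ are independent standard normal variables and $\sigma\in[0,1/4]$ is known. The theory in [1] has $\sigma=0$, and its experiments use $\sigma$ up to $0.2$.

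Define the minimax excess risk
$$M_n^\sigma(\mathcal F)=\inf_{\hat h}\ \sup_{\mu,\ r\in\mathcal F}\ \big(\mathbb E R(\hat h)-R^*\big).$$
Learners may be randomized and may output any classifier. We call $\mathcal F$ *learnable* if $M_n^\sigma\to0$, and we omit the superscript when $\sigma=0$. Let $S_n(\mathcal F)$ be the same quantity when negative data are available, that is, when the learner sees $n$ triples $(x,y,r(x))$ with $(x,y)$ drawn from the full distribution.

Throughout, $C$ and $c$ denote positive absolute constants, logarithms are natural, and $\operatorname{logit}r=\log(r/(1-r))$. We make the usual assumption that sets defined by quantifying over $\mathcal F$ are measurable.

## 3 Pconf classification without overlap

### 3.1 Certification framework

The obstacle to learning is a collection of points that all look positive, any one of which could be strongly negative without affecting the confidence at the others.

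**Definition.** For $\sigma\ge0$, a *$\sigma$-star of size $m$* consists of points $x_1,\dots,x_m$ and functions $r_0,r_1,\dots,r_m\in\mathcal F$ such that, for every $i\ge1$,
$$r_0(x_i)>\tfrac12,\qquad \sum_{j\ne i}\big(r_i(x_j)-r_0(x_j)\big)^2\le\sigma^2 .$$
Its *weight* is $W=\sum_i(2r_0(x_i)-1)$, its *visibility* is $V=\max_i r_i(x_i)$, and its *value* is $\min\{W,1/V\}$. The *blind-spot number* $\beta_n^\sigma(\mathcal F)$ is the supremum of the values of $\sigma$-stars of size at most $n$, or $0$ if there are none. We write $\beta_n=\beta_n^0$.

The weight measures the cost of rejecting all the points. The visibility measures how easily a negative point among them is detected. Always $\beta_n^\sigma\le n$, and if all members of $\mathcal F$ are at least $C_r$, then $\beta_n^\sigma\le1/C_r$. For $\{0,1\}$-valued models with one-centered star number $s\ge1$, we have $\beta_n=\min\{n,s\}$.

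For exact confidence, our learner takes an integer $L>\beta_n$ and proceeds in three steps.

1. From $n-1$ examples, form the *certified region*
$$U=\{x:\ f(x)>1/L\text{ for every }f\in\mathcal F\text{ with }f(x_j)=z_j\text{ for all }j\}.$$
2. Accept each further example $x$ with probability $\mathbf 1[x\in U]/(Lr(x))$. Label it $+1$ with probability $r(x)$ and $-1$ otherwise.
3. Train a supervised learner on the accepted examples. Use its predictions on $U$, and predict $-1$ elsewhere.

The accepted examples are exact draws from the full distribution conditioned on $U$. The next lemma bounds the cost of rejecting everything outside $U$.

**Lemma 1.** *We have $r>1/L$ on $U$, and*
$$\mathbb E\int_{U^c}(2r-1)_+\,d\mu\le\frac{2\beta_n}{n}.$$

The set $U^c$ may carry most of the probability mass. The lemma only says that little is gained by predicting $+1$ there.

### 3.2 Theoretical analysis

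**Theorem 2 (exact confidence).** *A model is learnable from exact Pconf data if and only if $S_n\to0$ and $\beta_n=o(n)$. More precisely, the following hold for every model, every $n\ge1$ and every integer $L>\beta_n$.*

*(a) Lower bounds:*
$$M_n\ge\frac{\beta_n-5}{200n},\qquad M_n\ge\frac13\Big(S_{2n}-\frac1n\Big).$$

*(b) Upper bound:*
$$M_{2n}\le\frac{2\beta_n}{n}+2S_{\lfloor n/L\rfloor}.$$

*(c) For every class $\mathcal H$ of classifiers with VC dimension $v\ge1$, a learner using $2n$ Pconf examples satisfies, for all $\mu$ and all $r\in\mathcal F$,*
$$\mathbb ER(\hat h)\le\inf_{h\in\mathcal H}R(h)+\frac{2\beta_n}{n}+C\sqrt{\frac{vL}{n}}.$$

Thus $O(\beta_n+1)$ Pconf examples do the work of one fully supervised example. Part (c) does not require $\mathcal H$ to contain the Bayes classifier. It is an estimation error bound of the kind proved in [1], here for the zero-one loss, with the blind-spot number in place of overlap.

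**Corollary 3.** *If $\{h_r:r\in\mathcal F\}$ has VC dimension $v<\infty$, then for all $n$,*
$$\frac{\beta_n-5}{200n}\ \le\ M_n\ \le\ \frac{6(v+1)(\beta_n+1)}{n}.$$

Neither the factor $v$ here nor the factor $L$ in Theorem 2(b) can be reduced by more than a constant in general (Appendix A.5).

**Theorem 4 (noisy confidence).** *Let $\mathcal F$ have pseudo-dimension at most $p$, where $1\le p<\infty$, and let $0<\sigma\le1/4$. Then $\mathcal F$ is learnable at noise level $\sigma$ if and only if $\beta_n^\sigma=o(n)$. This condition is the same for all $\sigma\in(0,1/4]$. More precisely, with $\Lambda=Cp\log(n/\sigma)$, for all $m\ge1$ and $n\ge2$,*
$$\max_{k\le m}kM_k^\sigma\ge\frac{\beta_m^\sigma-4}{200},\qquad
M_n^\sigma\le C\left(\sqrt{\frac\Lambda n}+\frac{(\beta_m^\sigma+1)\Lambda}{n}+\frac{\beta^\sigma_m}{m}\right).$$

In particular, the excess risk is $O(\beta_m^\sigma/m+m^{-1/2})$ once $n\ge m\Lambda$.

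### 3.3 Implementation

Let $\mathcal F_{d,B}$ consist of all $r:\mathbb R^d\to(0,1)$ such that
$$\sup_x|\operatorname{logit}r(x)-\ell(x)|\le B\quad\text{for some affine }\ell .$$
The input may be any feature vector, and no bound is placed on its norm or on the coefficients of $\ell$. For this model, certification is a linear program. A point $x$ outside the sample belongs to $U$ exactly when
$$\inf\{\ell(x):\ \ell\text{ affine},\ |\ell(x_j)-\operatorname{logit}z_j|\le B\text{ for all }j\}>B-\log(L-1).\tag{1}$$
The *LP learner* picks any feasible $\hat\ell$ in (1), and predicts $+1$ exactly when $x\in U$ and $\hat\ell(x)>0$.

## 4 Case studies

### 4.1 Linear models

**Setup.** The model $\mathcal F_{d,0}$ is logistic regression. In a $0$-star of value above $2$, the affine function $\operatorname{logit}r_i-\operatorname{logit}r_0$ vanishes at $x_j$ exactly when $j\ne i$. These functions are linearly independent, so $\beta_n\le d+1$. Logistic regression is therefore learnable without overlap.

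However, no learner that outputs a halfspace achieves this. This includes the linear method of [1], with any loss, trimming or regularization. To see why, take $d=1$, put mass $1/2$ on each of $0$ and $s\in\{\pm1\}$, and let $\operatorname{logit}r(x)=A(1-2sx)$. As $A\to\infty$ with $n$ fixed, $R^*\to0$ and the sample carries vanishing information about $s$. A halfspace containing $0$ contains $1$ or $-1$, so the worst-case excess risk is at least $1/4$.

**Analysis with exact confidence.** Let $N(d,B,\varepsilon)$ be the least sample size at which some Pconf learner has expected risk within $\varepsilon$ of the best halfspace, for all $\mu$ and all $r\in\mathcal F_{d,B}$. With negative data, $O(d/\varepsilon^2)$ examples suffice for every $B$.

**Theorem 5.** *Let $d$ exceed an absolute constant, and let $0\le B\le1$ and $0<\varepsilon\le1/4$. Put $t=B\sqrt d/\log d$. Then*
$$c\max\big\{(B^2d)^{1/3},\ (1+\sqrt t)\log d\big\}\ \le\ \log N(d,B,\varepsilon)\ \le\ C\Big(\log\frac d\varepsilon+(B^2d\log d)^{1/3}\Big).$$
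*For fixed $\varepsilon$, it follows that $N$ is polynomial in $d$ if and only if $B=O(\log d/\sqrt d)$, and that $N=\exp(d^{1/3+o(1)})$ for fixed $B>0$. With a sample size obeying the same upper bound, the LP learner has expected risk at most $e^BR^*+\varepsilon$.*

The cube root reflects the two quantities in the value of a star. A star of visibility $e^{-A}$ can have roughly $\exp(B^2d/A^2)$ points, and the two balance when $A^3\approx B^2d$.

The theorem also tells us how accurate an annotator must be. Suppose that $r$ is exactly logistic, but the reported confidence is a function $\tilde r$ whose log-odds are within $B$ of the truth. The data are then exact Pconf data for the posterior $\tilde r$ and the marginal proportional to $(r/\tilde r)\mu$. Every distribution with posterior in $\mathcal F_{d,B}$ arises this way. Before normalization, this change preserves the positive mass and multiplies the negative mass pointwise by a factor in $[e^{-B},e^B]$. Risks therefore change by a factor of at most $e^{2B}$. The upper bound then gives risk $e^{O(B)}R^*+\varepsilon$, and the instances in the lower bound still force constant risk while $R^*\to0$.

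**Analysis with noisy confidence.** For $\sigma>0$, logistic regression in the plane is not learnable. Each of $n$ points on a circle can be separated from the others by a line. Scaling these affine functions up, with $r_0$ a constant tending to $1$, gives $\beta_n^\sigma=n$.

The effect of noise is not confined to such discrete distributions. Consider equally likely classes $\mathcal N(0,I_d)$ (positive) and $\mathcal N(\theta,I_d)$ (negative). Let $G(d,n,\sigma)$ be the minimax excess risk over $\theta\in\mathbb R^d$. Since the log-odds are affine, $G(d,d+1,0)=0$.

**Theorem 6.** *Fix $\sigma\in(0,1/4]$. If $d\to\infty$ and $(\log n)/\sqrt d\to\tau\in[0,\infty)$, then*
$$G(d,n,\sigma)\longrightarrow\Phi(-2\sqrt2\,\tau),$$
*where $\Phi$ is the standard normal distribution function.*

With $\exp(o(\sqrt d))$ examples, every learner is thus asymptotically no better than a coin flip in the worst case. The hard instances have well-separated classes and vanishing Bayes risk. Clipping the noisy scores, as is done in [1], cannot avoid the lower bound.

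### 4.2 Neural network models

Consider log-odds of the form $a_0+\sum_{l=1}^ka_l\rho(w_l^\top x+b_l)$ on $\mathbb R^d$.

**Proposition 7.** *Let $m\ge3$, and suppose that either*

*(a) $\rho$ is continuous and not a polynomial, and $m=\binom dk$; or*

*(b) $\rho$ is the ReLU, $k=1$ and $d=2$.*

*For every learner using $n$ exact Pconf examples, some distribution in the model has $r\ge1/m$ almost surely, $R^*=1/m$, and $\mathbb ER(\hat h)\ge\frac12-\frac{n+1}{m}$.*

A network of width $\lfloor d/2\rfloor$ therefore needs exponentially many examples, for every such activation. A single ReLU unit is not learnable without overlap, and under the assumption of [1] it needs $\Omega(1/C_r)$ examples.

## 5 Conclusion

The blind-spot number determines when confidence can replace negative data. Overlap is one way to keep it small, and a rigid model with accurate confidence is another. For linear classifiers, we found the accuracy required and the exact asymptotic cost of noise for Gaussian classes. Two limitations remain. The bounds on $\log N$ in Theorem 5 differ by a factor of up to order $(\log d)^{1/3}$, and our criterion for noisy confidence assumes finite pseudo-dimension.

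## A Proofs

We use three standard facts about a class of VC dimension $v$.

- In the realizable case, some learner has expected error at most $v/(k+1)$ from $k$ examples [20].
- In the realizable case with $v\ge1$ and $k\ge2$, every consistent learner with outputs in the class has expected error at most $Cv\log k/k$ [21].
- For arbitrary distributions and $v\ge1$, empirical risk minimization has expected estimation error at most $C\sqrt{v/(k+1)}$ [21].

When we invoke a minimax learner, we take one within arbitrarily small slack of the infimum.

### A.1 Proof of Lemma 1

We prove a form that also applies with noise. For $s\ge0$ and independent $x_1,\dots,x_{n-1}\sim\mu_+$, let
$$T_s=\Big\{x:\ \exists f\in\mathcal F,\ f(x)\le1/L,\ \sum_{j<n}(f(x_j)-r(x_j))^2\le s^2\Big\}.$$
Suppose that every $s$-star of size at most $n$ and visibility at most $1/L$ has weight at most $W$. We claim that
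$$\mathbb E\int_{T_s}(2r-1)_+\,d\mu\le\frac{2W}{n}.\tag{2}$$

Draw one more point $x_n\sim\mu_+$. Let $I$ be the set of indices $i$ such that $r(x_i)>1/2$ and $x_i$ belongs to the set $T_s$ built from the other $n-1$ points. On $\{r>1/2\}$ we have $\mu\le2\mu_+$. By exchangeability, the left side of (2) is therefore at most
$$\frac2n\,\mathbb E\sum_{i\in I}(2r(x_i)-1).$$
The points indexed by $I$, with $r_0=r$ and their witnessing functions, form an $s$-star of visibility at most $1/L$. This proves (2).

For the lemma, note that $U^c=T_0$. A $0$-star of size at most $n$ with $1/V\ge L>\beta_n$ has weight at most $\beta_n$, so (2) applies with $W=\beta_n$. Finally, $r$ is consistent with the sample, so $r>1/L$ on $U$. ∎

### A.2 Proof of Theorem 2

The lower bounds for exact and noisy confidence both rest on the following lemma.

**Lemma 8.** *Let $\sigma\in[0,1/4]$ and $b\ge4$. Let $x_1,\dots,x_n$ be points, possibly repeated, and let $r_0\in\mathcal F$ satisfy $\gamma_j:=2r_0(x_j)-1>0$ for all $j$. Suppose that $I\subseteq\{1,\dots,n\}$ satisfies $\sum_{i\in I}\gamma_i\ge b$, and that for each $i\in I$ there is $r_i\in\mathcal F$ with*
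$$r_i(x_i)\le1/b,\qquad\sum_{j\ne i}(r_i(x_j)-r_0(x_j))^2\le\sigma^2 .$$
*Then $M_n^\sigma\ge b/(200n)$.*

*Proof.* We have $4\le b\le n$. For $i\in I$ and $j\ne i$, we have $r_i(x_j)>1/4\ge r_i(x_i)$, so $x_j\ne x_i$. Let $P_0$ and $P_i$ have posteriors $r_0$ and $r_i$ and marginals
$$\mu_0=\frac1{Z_0}\sum_j\frac{\delta_{x_j}}{r_0(x_j)},\qquad
\mu_i=\frac1{Z_i}\Big(b\,\delta_{x_i}+\sum_{j\ne i}\frac{\delta_{x_j}}{r_i(x_j)}\Big).$$
The normalizing constants satisfy $Z_0\le2n$ and $Z_i\le5n$.

Under $P_0$, a positive example has a uniform index. Under $P_i$, each index $j\ne i$ has relative weight $1$, and index $i$ has relative weight $br_i(x_i)\le1$. Under either distribution, the sample therefore misses $x_i$ with probability at least $(1-1/n)^n\ge1/4$.

Conditionally on this event, the indices are independent and uniform on $\{j:j\ne i\}$ in both cases. The two conditional laws of the data coincide if $\sigma=0$. Otherwise their Kullback–Leibler divergence is at most $n/(2(n-1))\le2/3$. By Pinsker's inequality, their total variation distance is below $3/5$. Hence every learner satisfies
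$$P_0\big(\hat h(x_i)=-1\big)+P_i\big(\hat h(x_i)=+1\big)\ge\frac14\cdot\frac25=\frac1{10}.$$
If the second term is at least $1/20$ for some $i\in I$, the expected excess risk under $P_i$ is at least $\frac1{20}\cdot\frac b{5n}\cdot\frac12$. Otherwise the first term is at least $1/20$ for all $i\in I$, and the expected excess risk under $P_0$ is at least $\frac1{20}\sum_{i\in I}\frac{\gamma_i}{2n}\ge\frac b{40n}$. ∎

**Part (a).** For the first bound we may assume $\beta_n>5$. Take a $0$-star of size $m\le n$ and value $b+1>5$. Append $n-m$ copies of $x_m$, and apply Lemma 8 with $I=\{1,\dots,m-1\}$. Then let $b+1$ tend to $\beta_n$.

For the second bound, suppose we are given $2n$ supervised examples. Among the first $n$, look for a point $x_*$ with $r(x_*)>1/2$. If there is none, predict $-1$ everywhere. With $a=\mu(r>1/2)$, this case contributes at most $a(1-a)^n\le1/n$ to the expected excess risk.

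Otherwise, replace each negatively labeled example among the last $n$ by $x_*$. The resulting points have law $r\mu+(1-\pi)\delta_{x_*}$. This is the law of a positive example under the marginal
$$\mu'=\frac1Z\Big(\mu+\frac{1-\pi}{r(x_*)}\delta_{x_*}\Big),\qquad Z\le3 .$$
Run a minimax Pconf learner on these points. Since $\mu\le3\mu'$, we obtain $S_{2n}\le3M_n+1/n$.

**Part (b).** Build $U$ from $n-1$ examples, and let $x_*$ be one further example. Condition on these. Each of the remaining $n$ examples is accepted in step 2 with probability
$$a=\frac{\mu(U)}{L\pi}\ge\frac{\mu(U)}L,$$
and an accepted point has law $\mu(\cdot\mid U)$. If $\mu(U)=0$, Lemma 1 already gives the bound.

Otherwise, form $k=\lfloor n/L\rfloor$ blocks of $L$ examples. From each block take the first accepted point, or $x_*$ if there is none, and draw its label using $r$. This gives $k$ independent supervised examples with marginal
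$$\mu'=q\,\mu(\cdot\mid U)+(1-q)\delta_{x_*},\qquad q=1-(1-a)^L\ge1-e^{-\mu(U)}\ge\frac{\mu(U)}2 .$$
Thus $\mu\le2\mu'$ on $U$, and a minimax supervised learner contributes expected excess risk at most $2S_k$ there. Lemma 1 bounds the contribution of $U^c$.

**Part (c).** Run empirical risk minimization over $\mathcal H$ on all accepted examples. Their number $J$ is binomial with parameters $n$ and $a$, so $\mathbb E[1/(J+1)]\le1/(na)$. Compared with any $h\in\mathcal H$, the expected additional risk on $U$ is at most
$$C\mu(U)\,\mathbb E\sqrt{\frac v{J+1}}\le C\mu(U)\sqrt{\frac v{na}}\le C\sqrt{\frac{vL}n}.$$
On $U^c$, predicting $-1$ costs at most $(2r-1)_+$ more than any other prediction, and Lemma 1 applies.

**The characterization.** If $M_n\to0$, part (a) gives $\beta_n=o(n)$ and, since $S_n$ is nonincreasing, $S_n\to0$. For the converse, take $L=\lfloor\beta_n\rfloor+1$ in part (b), so that $n/L\to\infty$, and use that $M_n$ is nonincreasing. ∎

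### A.3 Proof of Corollary 3

Exact confidence reveals $h_r$ on the sample, so $S_k\le v/(k+1)$. Theorem 2(b) with $L=\lfloor\beta_n\rfloor+1$ gives $M_{2n}\le2(v+1)(\beta_n+1)/n$. For $n\ge2$, apply this at $\lfloor n/2\rfloor\ge n/3$, using the monotonicity of $M_n$ and $\beta_n$. The case $n=1$ is trivial. The lower bound is Theorem 2(a). ∎

### A.4 Proof of Theorem 4

Write $|f|_n^2=\sum_{j=1}^nf(x_j)^2$, and let $\|f\|$ be the norm in $L^2(\mu_+)$. We first record a standard regression bound.

**Lemma 9.** *There is an estimator $\hat r\in\mathcal F$ such that, with probability at least $1-1/n$,*
$$|\hat r-r|_n^2\le\sigma^2\Lambda\quad\text{and}\quad\|\hat r-r\|^2\le\Lambda/n .$$

*Proof.* On any $n$ points and for $\eta\le1$, the class $\mathcal F$ has an $\eta$-cover in the maximum norm consisting of at most $(Cn/\eta)^p$ of its members [21, Chapter 12]. Condition on the inputs, take such a cover $\mathcal C$ with $\eta=\sigma/\sqrt n$, and let $\hat r$ minimize the squared error over $\mathcal C$.

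Fix $f_0\in\mathcal C$ with $|f_0-r|_n\le\sigma$. If $|\hat r-r|_n>\sigma$, comparison with $f_0$ gives
$$2\sigma\langle\xi,\hat r-f_0\rangle\ge|\hat r-r|_n^2-|f_0-r|_n^2\ge\big(|\hat r-r|_n-\sigma\big)\,|\hat r-f_0|_n .$$
A Gaussian union bound now gives $|\hat r-r|_n\le\sigma+2\sigma\sqrt{2\log(2n|\mathcal C|)}$ with probability at least $1-1/(2n)$.

For a class of functions bounded by $1$, [22, Theorem 11.2] bounds the probability that some member has $\|f\|>2|f|_n/\sqrt n+\epsilon$ by $3\mathcal Ne^{-n\epsilon^2/288}$. Here $\mathcal N$ bounds the empirical $L^2$ covering number on $2n$ points at radius $\sqrt2\epsilon/24$. Apply this to $\mathcal F-r$ with $\epsilon^2=Cp\log n/n$, and enlarge the constant in $\Lambda$. ∎

Fix $m$, and put $\beta=\beta_m^\sigma$ and $L=\lfloor\beta\rfloor+1$.

**Thinning.** We claim that for $K\ge1$, a $\sigma\sqrt K$-star of size $s$ and visibility at most $1/L$ has weight
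$$W\le2\beta(2K+s/m).\tag{3}$$
Select each index independently with probability $1/(2K)$. Keep a selected index $i$ if the sum of $(r_i(x_j)-r_0(x_j))^2$ over the other selected indices is at most $\sigma^2$. By Markov's inequality, each index is kept with probability at least $1/(4K)$.

The set $I$ of kept indices forms a $\sigma$-star. Split it into $\lceil|I|/m\rceil$ stars of size at most $m$. Each has weight at most $\beta$, because $L>\beta$. Taking expectations gives $W/(4K)\le\beta(1+s/(2Km))$, which is (3).

**Upper bound.** Let $U$ be the set of $x$ such that $f(x)>1/L$ for all $f\in\mathcal F$ with $|f-\hat r|_n^2\le\sigma^2\Lambda$. Predict $+1$ exactly when $x\in U$ and $\hat r(x)>1/2$.

On the event of Lemma 9, we have $r>1/L$ on $U$. Also $U^c\subseteq T_{2\sigma\sqrt\Lambda}$, where this set is built from all $n$ inputs. Apply (2) with $n+1$ in place of $n$, and (3) with $K=4\Lambda$. The contribution of $U^c$ to the expected excess risk on this event is at most $32\beta\Lambda/n+4\beta/m$.

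At a point of $U$ where the prediction differs from $h_r$, we have $|\hat r-r|\ge|r-1/2|$. Considering the cases $r\ge1/4$ and $1/L<r<1/4$ separately gives
$$\frac{|2r-1|}r\le8|\hat r-r|+16L(\hat r-r)^2 .$$
Since $d\mu=\pi\,d\mu_+/r$ on $U$, the contribution of $U$ is at most $8\sqrt{\Lambda/n}+16L\Lambda/n$. The failure of the event adds at most $1/n$.

**Lower bound.** Apply Lemma 8 to any $\sigma$-star of size $k\le m$ and value $b\ge4$, with $I=\{1,\dots,k\}$. It gives $kM_k^\sigma\ge b/200$.

**The characterization.** If $M_k^\sigma\to0$, then $\max_{k\le m}kM_k^\sigma=o(m)$, so $\beta_m^\sigma=o(m)$. For the converse, let $n\to\infty$ and then $m\to\infty$ in the upper bound.

Finally, $\beta_n^\sigma$ is nondecreasing in $\sigma$, and (3) gives $\beta_n^{\sigma\sqrt K}\le\max\{L,\,2\beta(2K+n/m)\}$. Hence $\limsup_n\beta_n^{\sigma\sqrt K}/n\le2\beta_m^\sigma/m$ for every $m$. The condition therefore does not depend on $\sigma>0$. ∎

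### A.5 A lower bound near chance level

**Lemma 10.** *Let $m\ge3$ and $v\ge1$, and arrange $vm$ distinct points in $v$ rows of length $m$. Suppose that for every choice of one point in each row, some $r\in\mathcal F$ equals $1/m$ at the chosen points and $1-1/m$ at the others. Then for every learner using $n$ exact Pconf examples, some distribution on these points with such a posterior has $R^*=1/m$ and*
$$\mathbb ER(\hat h)\ge\frac12-\frac{1+n/v}m .$$

*Proof.* Choose the points uniformly and independently. Give each chosen point mass $1/(2v)$ and each other point mass $1/(2v(m-1))$. Then $\mu_+$ is uniform on all $vm$ points.

Fix a row and the choices in the other rows. Consider reference data in which every point of this row is reported with confidence $1-1/m$. Their law does not depend on the chosen index $i$ of the row, and is within total variation distance $n/(vm)$ of the true law.

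Let $a_j$ be the probability that the learner, given the reference data, labels point $j$ of the row $+1$. Conditionally on the test point lying in this row, the probability of disagreeing with $h_r$ is at least
$$\frac{a_i}2+\frac1{2(m-1)}\sum_{j\ne i}(1-a_j)-\frac n{vm}.$$
The average over $i$ is $1/2-n/(vm)$. Average over the rows, and note that the risk is at least the disagreement probability minus $1/m$. ∎

To verify the claims after Corollary 3, let $\mathcal F$ consist of exactly these $m^v$ functions on the $vm$ points. The Bayes classifiers have VC dimension $v$, so $S_k\le v/(k+1)$. Also $\beta_n\le m$. If $m\ge16$ is a multiple of $8$ and $n=vm/8$, Lemma 10 gives $M_n\ge1/4\ge v\beta_n/(32n)$. A small constant excess risk thus takes $O(v)$ supervised examples but $\Omega(vm)$ Pconf examples.

### A.6 Proof of Theorem 5

**Upper bound.** For an integer $1\le k\le d$, put
$$D=\binom{d+1+k}k,\qquad T=(2D)^{1/(2k)},\qquad A=B(1+T).$$
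We claim that $\beta_n\le\max\{2D,\,1+e^A\}$ for all $n$.

Consider a $0$-star of size $m$ and value above $1+e^A$. Then $\operatorname{logit}r_i(x_i)<-A$ for all $i$. Let $\ell_i$ be an affine function within $B$ of $\operatorname{logit}r_i$. The matrix with entries $\ell_i(x_j)-\operatorname{logit}r_0(x_j)$ has rank at most $d+2$. Its off-diagonal entries lie in $[-B,B]$, and its diagonal entries are less than $-BT$.

Following [17], divide each row by its diagonal entry and raise all entries to the power $k$. The resulting matrix $Q$ has rank at most $D$, the number of monomials of degree $k$ in $d+2$ variables. It has unit diagonal, and $Q_{ij}^2\le1/(2D)$ for $i\ne j$. Therefore
$$m^2=(\operatorname{tr}Q)^2\le\operatorname{rank}(Q)\,\|Q\|_F^2\le D\Big(m+\frac{m^2}{2D}\Big).$$
Thus $m\le2D$. Since the value is at most $m$, the claim follows.

We have $D\le(d+2)^k$ and $D\le(3ed/k)^k$, so $T\le5\sqrt{d/k}$. Taking $k=\max\{1,\lceil t^{2/3}\rceil\}$ gives an integer $L$, larger than every $\beta_n$, with
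$$\log L\le C(1+t^{2/3})\log d=C\big(\log d+(B^2d\log d)^{1/3}\big).$$
Theorem 2(c), applied to halfspaces, gives $N\le CdL/\varepsilon^2$.

**The LP learner.** Write $u=\operatorname{logit}r$. The sets $\{(x,z):|\ell(x)-z|\le B\}$, for affine $\ell$, are intersections of two halfspaces in $\mathbb R^{d+1}$, so they form a class of VC dimension $O(d)$. Hence
$$\mathbb E\,\mu_+\big(|\hat\ell-u|>B\big)\le Cd\log n/n .$$
On $U$ we have $\mu\le L\mu_+$. Where $|\hat\ell-u|\le B$, the sign of $\hat\ell$ can differ from $h_r$ only if $|u|\le B$. The conditional error probability is then at most $e^B\min\{r,1-r\}$. With Lemma 1, this gives
$$\mathbb ER(\hat h)\le e^BR^*+\frac{2\beta_n}n+\frac{CLd\log n}n .$$

**Lower bound.** Suppose that there are $m\ge d$ unit vectors in $\mathbb R^d$ with
$$|x_i^\top x_j|\le\frac B{2\log m}\qquad(i\ne j).\tag{4}$$
Put $A=\log(m-1)$ and $\ell_i(x)=A(1-2x_i^\top x)$. Let $\operatorname{logit}r_i$ equal $A$ at the points $x_j$ with $j\ne i$, and $\ell_i$ everywhere else. Then $r_i\in\mathcal F_{d,B}$, and Lemma 10 applies with $v=1$. Since $A>B$, the halfspace $\{\ell_i>0\}$ attains the Bayes risk $1/m$. Hence $N\ge m/4-2$, and $\log N\ge\frac12\log m$ for large $d$.

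We take the largest of three families satisfying (4).

1. The standard basis has $m=d$.
2. Draw $m$ independent uniform vectors from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality and a union bound, with positive probability all pairwise inner products have magnitude at most $2\sqrt{\log m/d}$. This gives (4) for $m=\lfloor\exp((B^2d/16)^{1/3})\rfloor$.
3. Following [18], take a prime $q\in[\sqrt d/2,\sqrt d]$ and put $k=\lfloor\sqrt t/2\rfloor<q$. For each polynomial of degree at most $k$ over $\mathbb F_q$, take the normalized indicator vector of its graph in $\mathbb F_q^2$. These $m=q^{k+1}$ vectors have pairwise inner products in $[0,k/q]$. Condition (4) holds because
$$\frac{2k(k+1)\log q}q\le\frac{4k^2\log d}{\sqrt d}\le B .$$
Moreover, $\log m\ge\frac18\sqrt t\log d$ for $d\ge16$.

This proves the lower bound. For fixed $\varepsilon$, the two bounds show that $\log N/\log d$ is bounded exactly when $t$ is bounded. ∎

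### A.7 Proof of Theorem 6

Assume first that $\tau>0$, and fix $\delta\in(0,1)$. Let $\varphi_\theta$ be the density of $\mathcal N(\theta,I_d)$, so that $r_\theta=\varphi_0/(\varphi_0+\varphi_\theta)$. Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm in $L^2(\varphi_0)$.

We use the following consequence of the central limit theorem. If $x\sim\mathcal N(\theta,I_d)$ and $|\theta|^2/\sqrt{2d}\to\kappa<\infty$, then
$$\frac{|x|^2-d}{\sqrt{2d}}\ \Rightarrow\ \mathcal N(\kappa,1),\tag{5}$$
and the distribution functions converge uniformly.

**Lower bound.** Draw $\theta$ uniformly from the sphere $|\theta|^2=8(1+\delta)\log n$. The Bayes risk $\Phi(-|\theta|/2)$ tends to $0$. We have
$$\|1-r_\theta\|^2\le\int\frac{\varphi_0\varphi_\theta}{\varphi_0+\varphi_\theta}\le\frac12\int\sqrt{\varphi_0\varphi_\theta}=\frac12e^{-|\theta|^2/8}.$$
Compare the data with reference data in which $z_j=1+\sigma\xi_j$. The Kullback–Leibler divergence is at most $n^{-\delta}/(4\sigma^2)$, which tends to $0$. Up to $o(1)$ in expected risk, we may therefore assume that $\hat h$ is independent of $\theta$.

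Its average risk is then at least the Bayes risk for distinguishing $\varphi_0$ from the mixture $\mathbb E_\theta\varphi_\theta$ with equal priors. The likelihood ratio $e^{-|\theta|^2/2}\,\mathbb E_\theta\cosh(\theta^\top x)$ is an increasing function of $|x|$, so the optimal test thresholds $|x|$. By (5) with $\kappa=4\sqrt2(1+\delta)\tau$, its risk tends to $\Phi(-\kappa/2)$. Hence
$$\liminf G\ge\Phi\big(-2\sqrt2(1+\delta)\tau\big).$$

**A stability estimate.** We show that closeness of posteriors in $L^2(\varphi_0)$ implies closeness of parameters, at the scale $e^{-|\theta|^2/16}$. Put
$$g_\theta=r_\theta(1-r_\theta)^{3/2},\qquad q_\theta=\frac{g_\theta^2\varphi_0}{\|g_\theta\|^2}\ \propto\ \frac{\varphi_0^3\varphi_\theta^3}{(\varphi_0+\varphi_\theta)^5}.$$
The map $x\mapsto\theta-x$ exchanges $\varphi_0$ and $\varphi_\theta$, so the density $q_\theta$ has mean $\theta/2$. Both $\log r_\theta$ and $\log(1-r_\theta)$ are concave, so the Hessian of $-\log q_\theta$ is at least $I_d$. By the Brascamp–Lieb inequality [23], such a density has variance at most $1$ in every direction.

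Next, we have
$$\|g_\theta\|^2\ge\frac{c\,e^{-|\theta|^2/8}}{1+|\theta|}.\tag{6}$$
Indeed, under $\varphi_0$ the log-odds equal $|\theta|^2/2-|\theta|Z$ with $Z$ standard normal, and $g_\theta\ge c$ wherever they lie in $[-1,1]$. For $|\theta|\ge1$, this includes the interval $|\theta|/2-1/|\theta|\le Z\le|\theta|/2$, on which $|Z|\le|\theta|/2$. For $|\theta|<1$, it includes $|Z|\le1/2$.

The function $s\mapsto s(1-s)^{3/2}$ is $1$-Lipschitz on $[0,1]$. Hence, for any $\theta$ and $\theta'$,
$$H:=\Big(\int(\sqrt{q_\theta}-\sqrt{q_{\theta'}})^2\Big)^{1/2}
=\Big\|\frac{g_\theta}{\|g_\theta\|}-\frac{g_{\theta'}}{\|g_{\theta'}\|}\Big\|
\le\frac{2\|r_\theta-r_{\theta'}\|}{\max\{\|g_\theta\|,\|g_{\theta'}\|\}}.\tag{7}$$
Let $D=|\theta-\theta'|/2$, and let $u$ be a unit vector in the direction of $\theta-\theta'$. Put $\psi(x)=u^\top\big(x-(\theta+\theta')/4\big)$. Under each of $q_\theta$ and $q_{\theta'}$, the second moment of $\psi$ is at most $1+D^2/4$. The Cauchy–Schwarz inequality gives
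$$D=\int\psi\,(q_\theta-q_{\theta'})\le H\Big(2\int\psi^2(q_\theta+q_{\theta'})\Big)^{1/2}\le H\sqrt{4+D^2}.$$
Consequently,
$$|\theta-\theta'|\le5H\qquad\text{whenever }H\le1/2.\tag{8}$$

**Upper bound.** The class $\{r_\theta\}$ has pseudo-dimension at most $d+1$. Since $\tau>0$, we have $\Lambda=n^{o(1)}$. Lemma 9 thus gives $\hat\theta$ such that, with probability at least $1-1/n$,
$$\|r_{\hat\theta}-r_\theta\|^2\le n^{-1+o(1)}.$$
We work on this event. All $o(1)$ terms below are uniform in $\theta$.

Put $\Delta=\sqrt{8(1-\delta)\log n}$. By (6), (7) and (8),
$$\min\{|\theta|,|\hat\theta|\}\le\Delta+1\quad\Longrightarrow\quad|\hat\theta-\theta|\le n^{-\delta/2+o(1)}.\tag{9}$$
The learner distinguishes two cases.

If $|\hat\theta|\le\Delta+1$, it outputs the Bayes classifier for $\hat\theta$. The excess risk is at most twice the total variation distance between the two joint distributions. This is at most $|\hat\theta-\theta|$, which is $o(1)$ by (9).

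Otherwise, it predicts $+1$ exactly when $|x|^2\le d+\Delta^2/2$. In this case (9) forces $|\theta|\ge\Delta$ for large $d$. Under $\varphi_\theta$, the variable $|x|^2$ is stochastically increasing in $|\theta|$. By (5), the risk is therefore at most $\Phi(-2\sqrt2(1-\delta)\tau)+o(1)$.

Letting $\delta\to0$ in the two bounds proves the theorem for $\tau>0$. For $\tau=0$, a constant classifier gives $G\le1/2$. The matching lower bound follows from the case of arbitrarily small $\tau>0$, because $G$ is nonincreasing in $n$. ∎

### A.8 Proof of Proposition 7

Put $A=\log(m-1)$. By Lemma 10 with $v=1$, it suffices to find $m$ points and, for each of them, a network equal to $-A$ at that point and $A$ at the others.

(a) The functions $s\mapsto\rho(\alpha s+b)$ span a dense subspace of $C([0,k])$ [24], so their restrictions to $\{0,\dots,k\}$ span $\mathbb R^{k+1}$. Extend the constant vector to a basis using $k$ of these restrictions. This gives a univariate network $g$ of width $k$ with $g(0)=\dots=g(k-1)=A$ and $g(k)=-A$. Take as points the indicator vectors $x_i$ of the $k$-element subsets of $\{1,\dots,d\}$, and use the networks $x\mapsto g(x_i^\top x)$.

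(b) Take $m$ equally spaced points on the unit circle, put $s=\cos(2\pi/m)$, and use the networks
$$x\mapsto A-\frac{2A}{1-s}\,\rho(x_i^\top x-s).\qquad∎$$
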